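\documentclass[aps,pra,10pt,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pass}{\mathrm{pass}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A short proof of the classical-quantum gap in the last six-node causal structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Some causal structures allow quantum systems to produce correlations that classical ones cannot. Khanna, Pusey and Colbeck proved this for the last undecided structure on six nodes, by using conditional independences to derive Bell's local causality condition and then invoking the CHSH inequality. Here we give a shorter proof, modelled on Hardy's paradox, that needs neither step and relies on no earlier theorem. Its classical half only tracks which probabilities are non-zero, and its quantum half consists of two partial inner products. We also show, by a separate short argument, that the gap remains when every observed variable is a bit.
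\end{abstract}
\maketitle

\section{Introduction}
A causal structure specifies which systems may influence which others. The correlations it allows can depend on whether its unobserved systems are classical or quantum, in which case it is said to have a classical-quantum gap. Bell~\cite{bell} found the first example.

For up to six nodes, Henson, Lal and Pusey~\cite{HLP} reduced the search for gaps to 21 candidates. Khanna, Pusey and Colbeck (KPC)~\cite{KPC}, who survey the published and announced results on the other twenty, proved that the final candidate has a gap. This is the structure $G_1$ of Figure~\ref{fig}.

One can run a Bell experiment in $G_1$, with $B$ as the source, $A$ and $C$ as the settings, and $E$ as a record of $A$. The difficulty is that a classical model may let this record depend on $C$ and $D$. Extending an idea of Fritz~\cite{fritz}, KPC require that $F$ contain a copy of $E$ and that $E$ be independent of $C$ and $D$. They combine these requirements with three applications of the d-separation theorem to obtain Bell's local causality condition, and then exhibit a violation of the CHSH inequality~\cite{CHSH}. We know of no other proof for $G_1$.

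Our observation is that Hardy's argument~\cite{hardy} can be arranged to consult $E$ at just \emph{one} value of $(C,D)$. How $E$ depends on $C$ and $D$ is then irrelevant, and there is no need to derive local causality.

The ingredients have precedents. The state, the measurements and the pattern of the contradiction are Hardy's. The measurement at $F$ is the unambiguous discrimination used by Bennett~\cite{B92}; see~\cite{cabello} for such measurements in connection with Hardy's paradox. Boreiri \emph{et al.}~\cite{boreiri} merge a setting and an outcome into three values in the same way in the triangle structure. Recombining latent values taken from different events is the basis of Fraser's possible-worlds method~\cite{fraser}. Lauand, Bekele and Wolfe~\cite{fusion} treat a child of a latent node as a setting and apply the inequality form of Hardy's argument, in a problem where interventional data are available.

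\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,
  lat/.style={draw,circle,minimum size=7mm},
  obs/.style={draw,rectangle,minimum size=6mm}]
\node[lat] (A) at (-1.6,0) {$A$};
\node[lat] (B) at (1,0) {$B$};
\node[obs] (C) at (3.6,0) {$C$};
\node[obs] (F) at (0,1) {$F$};
\node[obs] (D) at (2,1) {$D$};
\node[obs] (E) at (1,3.1) {$E$};
\draw[->] (A)--(E); \draw[->] (A)--(F);
\draw[->] (B)--(F); \draw[->] (B)--(D);
\draw[->] (C)--(D); \draw[->] (C)--(E);
\draw[->] (D)--(E);
\end{tikzpicture}
\caption{The structure $G_1$. Circles are latent and squares are observed.}
\label{fig}
\end{figure}

\section{Classical and quantum correlations within $G_1$}
We use the notions of compatibility from~\cite{KPC}. Lower case letters stand for values of the corresponding upper case variables.

\begin{definition}[Classical compatibility]
$P(CDEF)$ is \emph{classically compatible} with $G_1$ if $P(cdef)=\sum_{ab}Q(abcdef)$ for some distribution of the form
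\begin{multline}\label{eq:cl}
Q(abcdef)=Q(a)\,Q(b)\,Q(c)\\ \times Q(d|bc)\,Q(e|acd)\,Q(f|ab).
\end{multline}
\end{definition}

\begin{definition}[Quantum compatibility]\label{def:q}
$P(CDEF)$ is \emph{quantum mechanically compatible} with $G_1$ if
\begin{equation*}
P(cdef)=P(c)\tr\big[(M^{c,d}_e\ot N_f\ot K^c_d)(\rho_A\ot\rho_B)\big]
\end{equation*}
for some states $\rho_A$ on $\cH_A^E\ot\cH_A^F$ and $\rho_B$ on $\cH_B^F\ot\cH_B^D$, and some POVMs $\{M^{c,d}_e\}_e$ on $\cH_A^E$, $\{N_f\}_f$ on $\cH_A^F\ot\cH_B^F$ and $\{K^c_d\}_d$ on $\cH_B^D$.
\end{definition}

\section{Results}\label{sec:results}
We prove the main theorem of~\cite{KPC} (Theorem~2 there).

\begin{theorem}\label{thm:main}
Some distribution is quantum mechanically compatible with $G_1$ without being classically compatible with $G_1$.
\end{theorem}

Let $C$, $D$ and $E$ be bits and let $F\in\{0,1,\pass\}$. Think of $F$ as a guess at $D$, made by someone who is allowed to pass. Calling an event \emph{possible} if its probability is positive, we ask for three properties:
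\begin{enumerate}
\item\label{c1} $C=1$ is possible, and in that case the guess is never wrong: $F\in\{D,\pass\}$ with certainty.
\item\label{c2} $C=D=E=0$ is possible, and in that case $F=0$ with certainty.
\item\label{c3} $C=D=0$ together with $F=1$ is possible.
\end{enumerate}
Classically, the last two force a single value of $B$ to allow both guesses, and one of these must be wrong when $C=1$. The theorem is the conjunction of the next two lemmas.

\begin{lemma}\label{lem:cl}
No distribution that is classically compatible with $G_1$ satisfies Conditions~\ref{c1}--\ref{c3}.
\end{lemma}

\begin{lemma}\label{lem:q}
Some distribution that is quantum mechanically compatible with $G_1$ satisfies Conditions~\ref{c1}--\ref{c3}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cl}]
Suppose that a model of the form~\eqref{eq:cl} satisfies the conditions. Condition~\ref{c3} provides possible values $a_1$ and $b$ with
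\begin{equation*}
Q(D{=}0|b,C{=}0)>0,\qquad Q(F{=}1|a_1b)>0.
\end{equation*}
Condition~\ref{c2} provides a possible value $a_0$ with
\begin{equation*}
Q(E{=}0|a_0,C{=}0,D{=}0)>0.
\end{equation*}
By~\eqref{eq:cl}, the event $A=a_0$, $B=b$, $C=D=E=0$ is then possible, so Condition~\ref{c2} forces $Q(F{=}0|a_0b)=1$. Hence $Q(f|a_fb)>0$ for both $f=0$ and $f=1$.

Now choose $d$ with $Q(d|b,C{=}1)>0$ and put $f=1-d$. By~\eqref{eq:cl}, the event $A=a_f$, $B=b$, $C=1$, $D=d$, $F=f$ is possible. This is a wrong guess, contradicting Condition~\ref{c1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
Let $B$ send one qubit of
\begin{equation*}
\ket{\psi}=\tfrac{1}{\sqrt3}\big(\ket{00}+\ket{01}+\ket{10}\big)
\end{equation*}
to each of $F$ and $D$, and write $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. With the bra acting on either qubit,
\begin{equation}\label{eq:steer}
\langle1\ket{\psi}=\tfrac1{\sqrt3}\ket0,\qquad
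\langle-\ket{\psi}=\tfrac1{\sqrt6}\ket1.
\end{equation}
The rest of the model is as follows.\footnote{In the notation of Definition~\ref{def:q}, $\rho_A=\frac12(\proj{00}+\proj{11})$, $M^{c,d}_e=\proj{e}$, $N_0=\proj0\ot\proj1$, $N_1=\proj1\ot\proj{-}$ and $N_{\pass}=I-N_0-N_1$.}
\begin{itemize}
\item $A$ and $C$ are independent uniform bits, and $E=A$.
\item $D$ measures in the basis $\{\ket-,\ket+\}$ if $C=0$ and in $\{\ket0,\ket1\}$ if $C=1$. In each case the first vector gives $D=0$.
\item $F$ tests its qubit for $\ket1$ if $A=0$ and for $\ket-$ if $A=1$. It outputs $A$ if the test succeeds and passes otherwise.
\end{itemize}
By~\eqref{eq:steer}, a guess $F=f\in\{0,1\}$ leaves the qubit at $D$ in the state $\ket f$. This gives Condition~\ref{c1}.

Also by~\eqref{eq:steer}, for either value of $A$ the event $C=D=0$ is possible and leaves the qubit at $F$ in the state $\ket1$. If $A=E=0$, the test then succeeds with certainty, which gives Condition~\ref{c2}. If $A=1$, it succeeds with probability $1/2$, which gives Condition~\ref{c3}.
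\end{proof}

This completes the proof of Theorem~\ref{thm:main}.\footnote{As in~\cite{KPC}, we have written sums over the latent variables. Lemma~\ref{lem:cl} also holds on arbitrary probability spaces. Put $g_f(b)=\int Q(f|ab)\,dQ(a)$. Condition~\ref{c1} gives $g_0(b)g_1(b)=0$ for almost every $b$. For almost every $b$ with $Q(D{=}0|b,C{=}0)>0$, Condition~\ref{c2} gives $g_0(b)\geq\int Q(E{=}0|a,C{=}0,D{=}0)\,dQ(a)>0$, and so $g_1(b)=0$. This contradicts Condition~\ref{c3}.}

\section{Other causal structures and binary variables}
Nothing in this section is needed for Theorem~\ref{thm:main}.

The model in Lemma~\ref{lem:q} uses neither $C\to E$ nor $D\to E$. As KPC note, deleting an arrow cannot enlarge the classical set. The same distribution therefore gives a gap when either or both of these arrows are deleted. In particular this covers their structure $G_2$, which lacks $C\to E$.

The variable $F$ has four values in~\cite{KPC} and three above. At the price of using an inequality, two are enough.

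\begin{theorem}\label{thm:bin}
$G_1$ has a classical-quantum gap when $C$, $D$, $E$ and $F$ are all bits.
\end{theorem}

Here we make $E=0$ so likely that changing $(C,D)$ often leaves $E$ at $0$, whatever the classical model.

\begin{lemma}\label{lem:bin}
Let $P$ be a distribution on four bits that is classically compatible with $G_1$. If $P(cd)>0$ and $P(E{=}0|cd)\geq3/4$ for all $c,d$, then
\begin{multline}\label{eq:ineq}
P(F{=}D|C{=}0)-P(F{=}D|C{=}1)\\
\leq2\sum_cP(E{=}0,F{\neq}D|c).
\end{multline}
\end{lemma}

\begin{proof}
Draw $a$ and $b$ independently from $Q(a)$ and $Q(b)$. Given these, independently draw $F$ from $Q(f|ab)$, a bit $D_c$ from $Q(d|bc)$ for each $c$, and a bit $E_{cd}$ from $Q(e|acd)$ for each $c,d$. Then $(D_c,E_{cD_c},F)$ has distribution $P(DEF|c)$, and the family $(E_{cd})$ is independent of $(D_0,D_1)$. In particular $\Pr(E_{cd}=0)=P(E{=}0|cd)\geq3/4$, so any two of the $E_{cd}$ are both zero with probability at least $1/2$.

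Let $\delta=\Pr(D_0\neq D_1)$. By this independence, the event that $D_0\neq D_1$ and $E_{0D_0}=E_{1D_1}=0$ has probability at least $\delta/2$. On this event $F\neq D_c$ for some $c$, so the right side of~\eqref{eq:ineq} is at least $\delta$. The left side is $\Pr(F=D_0)-\Pr(F=D_1)\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
Let $C$ be uniform, let $A$ be a bit that equals $0$ with probability $3/4$, and put $E=A$. Let $B$ distribute $(\ket{00}+\ket{11})/\sqrt2$. The nodes $F$ and $D$ measure in the standard basis rotated in the real plane through $A\pi/4$ and $(-1)^C\theta$ respectively. Their outcomes agree with probability $\cos^2(A\pi/4-(-1)^C\theta)$.

Then $P(cd)=1/4$ and $P(E{=}0|cd)=3/4$, while~\eqref{eq:ineq} reads $\frac14\sin2\theta\leq3\sin^2\theta$. This fails for $0<\theta<\arctan(1/6)$.
\end{proof}

The comparison of a linear with a quadratic term at small angles goes back to Bell~\cite{bell}. For the question of binary outputs in the triangle structure, see~\cite{boreiri,don}.

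\section{Conclusion}
The classical-quantum gap in $G_1$ follows from three statements about which events are possible. Since $E$ enters them only at $C=D=0$, the arrows from $C$ and $D$ into $E$ need no analysis, and the contradiction comes straight from the product form~\eqref{eq:cl}. The proof also shows more than the existence of a gap: no classical model in $G_1$ reproduces even the support of the distribution in Lemma~\ref{lem:q}.

\end{document}
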